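\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Nguyen}{Nguy\~{\^e}n}
\newcommand{\nat}{\mathsf{nat}}
\newcommand{\kif}{\mathsf{if}}
\newcommand{\krec}{\mathsf{rec}}
\newcommand{\zerop}{\mathsf{zero?}}
\newcommand{\kdiv}{\mathsf{div}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\key}{\mathit{key}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\st}[2]{\langle #1,\,#2\rangle}
\newcommand{\clo}[2]{#1\langle #2\rangle}
\newcommand{\sstep}{\longmapsto}
\newcommand{\inst}{\sqsubseteq}

\title{A Short Proof of Relatively Complete Counterexamples\\
for a Repaired Symbolic PCF}
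\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Nguyen{} and Van Horn state that their symbolic execution for
call-by-value PCF constructs higher-order counterexamples soundly, and
completely relative to a solver for first-order constraints.  The
completeness half is false for the rules as published, as a small
program shows.  We repair the rules by letting an unknown function use
the functions that were in scope where it arose, and we give a short,
self-contained proof of both halves for the repaired rules.

The result covers pure PCF with recursion and with unknowns of every
type, and the solver still sees only numbers.  Completeness takes one
induction on the length of the failing run.  In that induction, the
next symbolic step is found by running the given counterexample with
its function arguments left as free variables.
\end{abstract}

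\section{Introduction}

When the inputs of a program are numbers, symbolic execution finds a
failing input by collecting the conditions along a path and passing
them to a solver~\cite{King76,DART}.  When an input is a function, it
may call back into the program, keep the functions it receives, and
hand over functions of its own.  A solver for arithmetic cannot
propose such an input unaided.

\Nguyen{} and Van Horn~\cite{NVH15} divide the labor.  Their Symbolic
PCF (SPCF) guesses the shape of an unknown function when the function
is applied, and leaves only numbers to the solver.  Their main result,
Theorems~1 and~2 of that paper, says that every counterexample obtained
in this way is real, and that every error in the known code that some
input can trigger is found, provided the solver is complete.

The second claim cannot be proved for the published rules, because
they offer too few shapes.  We claim no priority for this observation:
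as we recall, it is made in the conference version of the work of You,
Findler, and Dimoulas~\cite{YFD21}, who give a complete concolic tester
for an untyped language.  Complete accounts of unknown higher-order
code have also been obtained from game semantics~\cite{LT20,KLT23}.
These developments pass through an intermediate object, either a
canonical replacement for the failing input or a trace of its
interaction with the program.

We repair SPCF and prove both claims directly, with no restriction on
the types of the unknowns, on recursion, or on the failing input.  The
proof keeps the failing input as it is and uses it to steer the
symbolic execution.  Applied to a free variable, that input either
returns a value or gets stuck calling a variable.  These two outcomes
are the only shapes we need.  Since the computation has not looked at
the actual function argument, the shape is also right for every later
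call.  In the second outcome, the callback and the remaining work are
each shorter than the whole call, so an induction on the number of
steps finishes the proof.

\paragraph{Contributions}
\begin{enumerate}
\item We give an explicit program that refutes completeness of the
  published rules (Proposition~\ref{prop:false}), and replace the six
  rules for applying unknown functions by two.
\item We prove the repaired semantics sound and relatively complete for
  pure call-by-value PCF (Theorems~\ref{thm:sound}
  and~\ref{thm:complete}, Corollary~\ref{cor:search}).  The proof uses
  only elementary properties of reduction.  Its approximation relation
  has two clauses for functions, where that of~\cite{NVH15} has twelve
  displayed rules and further rules in an appendix.
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:examples} shows the defect and the repair on one
program.  Section~\ref{sec:model} gives the semantics, the theorems,
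and their proofs.  Section~\ref{sec:ext} carries the soundness proof
over to the published shapes.  Section~\ref{sec:related} discusses
earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Worked examples}
\label{sec:examples}

As in~\cite{NVH15}, a conditional takes its first branch on a nonzero
number, and $\zerop$ returns $1$ on $0$ and $0$ otherwise.  Let $H$ be
an unknown of type $(\nat\to\nat)\to\nat$, and let $P$ be the program
\[
\begin{array}{l}
\kif\ (H\ \lambda x.0)\ \ 0\\
\quad(\kif\ (H\ \lambda x.1)\ \ 0\\
\qquad(\kif\ (H\ \lambda x.\zerop(x))\ \ \kdiv(1,0)^\ell\ \ 0)).
\end{array}
\]
The division is reached when the first two calls return $0$ and the
third returns a nonzero number.  This happens if $H$ is
\[
W=\lambda f.\ \kif\ (f\,0)\ \zerop(f\,1)\ 0 .
\]

\begin{proposition}\label{prop:false}
Under the rules of~\cite[Figure~2]{NVH15}, no run of $P$ reaches the
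error at $\ell$ with a heap that has an instantiation.  Hence
Theorem~2 of~\cite{NVH15} is false for those rules.\footnote{The
conclusion of that theorem is printed with the concrete expression
where the abstract one is evidently meant.  If $H$ is a location, bound
to $W$ in the concrete heap and to an opaque value in the abstract one,
then the two expressions coincide.  So both readings are refuted.}
\end{proposition}

\begin{proof}
Rule \emph{AppOpq1} needs a numeric argument, and \emph{AppOpq3} needs
a result of function type.  So only two rules apply to the first call.
Each overwrites $H$ with an abstraction, which the later calls reuse.

Rule \emph{AppOpq2} makes $H$ a constant function.  Then all three
calls have the same result.

Rule \emph{AppHavoc} makes $H$ the function $\lambda f.\,L_2\,(f\,L_1)$,
for unknowns $L_1:\nat$ and $L_2:\nat\to\nat$.  The three results are
then the values of $L_2$ at $0$, at $1$, and at $\zerop(L_1)$.  The
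last argument is $0$ or $1$, and the table kept for $L_2$ demands equal
results at equal arguments.

In both cases the third result equals one of the first two, so the
conditions for reaching $\ell$ are contradictory.
\end{proof}

The trouble is that $L_2$ has no access to $f$ and cannot call it
again.  Running $W$ on a free variable shows what is needed:
\[
W\,f\ \to\ \E[f\,0],
\qquad\text{where }\E=\kif\ [\,]\ \zerop(f\,1)\ 0 .
\]
The context $\E$ mentions $f$.  We therefore give $H$ the body
$\clo{K_1}{f}\,(f\,\alpha_1)$.  Here $\alpha_1$ is an unknown number,
standing for $0$, and $\clo{K_1}{f}$ is an unknown function that may
use $f$, standing for $\lambda z.\E[z]$.  When $K_1$ is applied, we
repeat the process.  On $0$ it returns a number, and on $1$ it gets
stuck at $\zerop(f\,1)$.  The three calls in $P$ produce the table
\[
\begin{array}{r@{\;}c@{\;}l@{\qquad\qquad}r@{\;}c@{\;}l}
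H\,f &=& \clo{K_1}{f}\,(f\,\alpha_1)\\
\clo{K_1}{f}\,0 &=& \beta_0 &
\clo{K_1}{f}\,1 &=& \clo{K_2}{f}\,(f\,\alpha_2)\\
\clo{K_2}{f}\,1 &=& \beta_1 &
\clo{K_2}{f}\,\gamma_2 &=& \beta_2
\end{array}
\]
and, apart from trivial ones, the constraints
\[
\beta_0=\beta_1=0,\qquad
\zerop(\alpha_1)=\gamma_1=1,\qquad
\zerop(\alpha_2)=\gamma_2\neq 1,\qquad
\beta_2\neq 0 .
\]
Any solution turns the table into a counterexample.  The search itself
does not know $W$; it tries the finitely many shapes available at each
call.  We use $W$ only to show that some sequence of choices succeeds.

The argument of a callback can mention the variables in scope too, as
in $\lambda g.\,g\,(\lambda n.\,g\,(\lambda m.n))$.  So unknown
arguments will carry a scope just as $K_1$ does.

\section{Formal model with scoped unknowns}
\label{sec:model}

Our semantics differs from SPCF in two substantive ways.  Unknown
functions have scopes, and may call, pass, or return any variable in
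scope.  Also, a table lookup branches on whether two numbers are equal,
which removes the need to compare functions in formulas.

The other differences are presentational.  We leave known values in the
expression, write refinements of numbers as constraints, and unwind
errors one frame at a time.  We also spell out the recursion construct,
which~\cite{NVH15} mentions but omits from its grammar.

\subsection{Syntax}

\[
\begin{array}{lrcl}
\text{Types} & T &::=& \nat \mid T\to T\\
\text{Values} & u,v,w &::=& x \mid n \mid \krec\,f\,x.\,e
   \mid \clo{L}{\vec v}\\
\text{Expressions} & e &::=& v \mid e\,e \mid \kif\ e\ e\ e
   \mid O(\vec e\,)^\ell \mid \err^\ell_O\\
\text{Answers} & a &::=& v \mid \err^\ell_O\\
\text{Frames} & \F &::=& [\,]\,e \mid v\,[\,] \mid \kif\ [\,]\ e\ e
   \mid O(\vec v,[\,],\vec e\,)^\ell\\
\text{Contexts} & \E &::=& [\,] \mid \F[\E]
\end{array}
\]
Expressions are simply typed in the usual way, and an error may have
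any type.  All expressions and substitutions below are well typed.  The
abstraction $\krec\,f\,x.\,e$ is written $\lambda x.e$ when $f$ is
unused.  Each primitive $O$ denotes a partial function on numbers, and
the equality test is among the primitives.

The unknowns are the \emph{locations} $L$.  Each has a type and a
\emph{scope} $\Gamma_L$, a list of distinct variables \emph{of function
type}.  Numeric locations have empty scope.  Subject to this, there are
countably infinitely many locations of each type and scope.  An
occurrence $\clo{L}{\vec v}$ supplies one value for each variable of
$\Gamma_L$.  If the scope is empty we write just $L$; these locations
are the opaque values $\bullet^T_L$ of SPCF.

Labels $\ell$ are divided into \emph{known} labels, for the code under
test, and \emph{foreign} labels, for the code that replaces the
unknowns.  An expression is \emph{symbolic} if its labels are all
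known.  It is \emph{concrete} if it has no locations.  We write $M$,
$V$, and $A,B$ for concrete expressions, values, and answers.  A
\emph{program} is a closed symbolic expression whose locations have
empty scope.

\subsection{Semantics}

\paragraph{Concrete reduction}
The relation $\to$ is the closure under contexts of the following
rules.  It applies to open expressions as well, with variables counted
as values.
\[
\begin{array}{rcll}
(\krec\,f\,x.\,M)\,V &\to& M[(\krec\,f\,x.\,M)/f,\ V/x]\\
\kif\ n\ M_1\ M_2 &\to& M_1\text{ if }n\neq0,\text{ and }M_2\text{ otherwise}\\
O(\vec n)^\ell &\to& \text{the value of $O$ at $\vec n$ if defined, and }
   \err^\ell_O\text{ otherwise}\\
\F[\err^\ell_O] &\to& \err^\ell_O
\end{array}
\]
We use three facts about it.
\begin{itemize}
\item[(C1)] Reduction is deterministic, preserves types, and introduces
  no labels or free variables.  A step remains a step when placed in a
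  context, or when values are substituted for variables.
\item[(C2)] An irreducible concrete expression whose free variables all
  have function type is an answer or has the form $\E[x\,V]$.
\item[(C3)] If $\E[M]$ is closed and $\E[M]\to^n A$, then $M\to^m B$
  and $\E[B]\to^{n-m}A$ for some $m\le n$ and some answer $B$.  If $B$
  is an error, then $A=B$.
\end{itemize}
Every expression other than an answer is uniquely of the form $\E[r]$,
where the \emph{redex} $r$ is $v\,w$, $\kif\ v\ e_1\ e_2$,
$O(\vec v)^\ell$, or $\F[\err^\ell_O]$.  Given this, (C1) is read off
the rules.  Under the hypothesis of (C2), every numeric value in the
redex is a numeral, so the only redex that cannot step is $x\,V$.  For
(C3), the steps of $M$ are steps of $\E[M]$, so $M$ stops within $n$
steps, and by (C2) it stops at an answer.  If that answer is an error,
it then discards $\E$.

\paragraph{Heaps}
A \emph{constraint} has the form $v=w$, $v\neq w$, $O(\vec v)=w$, or
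``$O(\vec v)$ undefined,'' where the values are numerals or numeric
locations.

Let $L$ have type $T_1\to T_2$, and let $y$ be the first variable of
type $T_1$ that is not in $\Gamma_L$.  For a closed argument $w$, put
\[
\begin{array}{lll}
\Gamma_L^+=\Gamma_L, & \key(w)=w & \text{if }T_1=\nat,\\
\Gamma_L^+=\Gamma_L,y, & \key(w)=0 & \text{otherwise.}
\end{array}
\]
Thus a numeric argument selects a row of a table, while a function
argument joins the scope and always selects the same row.

A \emph{body} for $L$ is a symbolic expression of type $T_2$, with free
variables in $\Gamma_L^+$, of one of the two forms
\[
u\qquad\text{(return)}\qquad\qquad\qquad
u'\,(x\,u)\qquad\text{(call $x$, then continue).}
\]
An \emph{entry} $(L,k,b)$ consists of a function location $L$, a key
$k$, and a body $b$ for $L$.

A \emph{heap} $\Sigma$ is a finite set of constraints and entries,
together with a finite set of \emph{allocated} locations that includes
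all those they mention.  A \emph{state} $\st e\Sigma$ pairs a heap with
a closed symbolic expression whose locations are allocated.  The
\emph{initial state} of a program has no constraints or entries.

A location is \emph{fresh} if it is not allocated.  A body for $L$ is
\emph{fresh} if
\begin{itemize}
\item $u$ is a variable, a fresh numeric location, or
  $\clo{L_1}{\Gamma_L^+}$ for a fresh $L_1$ of scope $\Gamma_L^+$; and
\item $u'$, if present, is $\clo{L_2}{\Gamma_L^+}$ for another fresh
  $L_2$ of scope $\Gamma_L^+$.
\end{itemize}
The types of the new locations are determined by $T_2$ and $x$.  Hence,
up to the names of those locations, there are only finitely many fresh
bodies.

\paragraph{Symbolic reduction}
Figure~\ref{fig:sem} gives the rules.  We write $\Sigma+\cdots$ for the
heap extended with the listed items, with any fresh locations in them
allocated.  Heaps only grow.  A redex $\clo{L}{\vec v}\,w$ is an
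\emph{unknown call}, and all other closed redexes are \emph{ordinary}.

\begin{figure}[t]
\[
\begin{array}{r@{\ }c@{\ }l@{\quad}l}
\st{(\krec\,f\,x.\,e)\,v}{\Sigma} &\sstep&
  \st{e[(\krec\,f\,x.\,e)/f,\ v/x]}{\Sigma} & [\mathit{App}]\\
\st{\kif\ v\ e_1\ e_2}{\Sigma} &\sstep&
  \st{e_1}{\Sigma+(v\neq0)} & [\mathit{IfTrue}]\\
\st{\kif\ v\ e_1\ e_2}{\Sigma} &\sstep&
  \st{e_2}{\Sigma+(v=0)} & [\mathit{IfFalse}]\\
\st{O(\vec v)^\ell}{\Sigma} &\sstep&
  \st{L}{\Sigma+(O(\vec v)=L)},\quad L\text{ fresh} & [\mathit{Prim}]\\
\st{O(\vec v)^\ell}{\Sigma} &\sstep&
  \st{\err^\ell_O}{\Sigma+(O(\vec v)\text{ undefined})} & [\mathit{Fail}]\\
\st{\F[\err^\ell_O]}{\Sigma} &\sstep&
  \st{\err^\ell_O}{\Sigma} & [\mathit{Error}]\\[2mm]
\st{\clo{L}{\vec v}\,w}{\Sigma} &\sstep&
  \st{b\sigma}{\Sigma+(\key(w)=k)} & [\mathit{Hit}]\\
&&\quad\text{if }(L,k,b)\in\Sigma\\[1mm]
\st{\clo{L}{\vec v}\,w}{\Sigma} &\sstep&
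  \st{b\sigma}{\Sigma+(L,\key(w),b)+D} & [\mathit{Miss}]\\
&&\quad\text{if $b$ is a fresh body for $L$ and}\\
&&\quad D=\{\,\key(w)\neq k \mid (L,k,b')\in\Sigma\,\}\\[2mm]
\st{\E[e]}{\Sigma} &\sstep& \st{\E[e']}{\Sigma'}
  \quad\text{if }\st e\Sigma\sstep\st{e'}{\Sigma'} & [\mathit{Close}]
\end{array}
\]
\caption{Symbolic reduction.  In \emph{Hit} and \emph{Miss}, $\sigma$
is the substitution $[\vec v/\Gamma_L,\ w/y]$.}
\label{fig:sem}
\end{figure}

\subsection{The solver}

A \emph{model} of a heap assigns numbers to the numeric locations so
that all constraints hold.  Entries are never sent to the solver.  We
assume that the solver's answers are correct, and call it
\emph{complete} if, for every finite set of constraints, it returns a
model or reports that none exists.

The proof relation of~\cite{NVH15} serves to discard impossible
branches.  Here a search may likewise discard any state whose heap has
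no model.  Our results hold whether or not it does so.

\subsection{Constructing counterexamples}
\label{sec:construct}

An \emph{instantiation} $\rho$ maps each location $L$ to a numeral or a
concrete abstraction of the same type, with free variables in
$\Gamma_L$ and with only foreign labels.  It acts on expressions and
contexts by
\[
\rho(\clo{L}{\vec v})=\rho(L)[\rho(\vec v)/\Gamma_L]
\]
and leaves the other constructs in place.  It maps values to values and
frames to frames, and $\rho(e[v/x])=\rho(e)[\rho(v)/x]$.  On a program,
it replaces the unknowns by arbitrary closed values without known
labels, as in~\cite{NVH15}.

Let $\Sigma$ be reached from an initial state, and let $\mu$ be a model
of it.  We build an instantiation $\rho_\mu$ as follows.  Numeric
locations get their values from $\mu$.  A function location without
entries gets the default value of its type, where $d_\nat=0$ and
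$d_{T_1\to T_2}=\lambda y.\,d_{T_2}$.

The remaining locations $L:T_1\to T_2$ are treated from the newest to
the oldest.  The locations in a body $b$ for $L$ are newer than $L$, so
$\rho_\mu(b)$ is already defined.  Let the entries of $L$ be
$(L,k_i,b_i)$ for $1\le i\le m$.  The disequations added by \emph{Miss}
make the numbers $n_i=\rho_\mu(k_i)$ distinct.  In particular, $m=1$ if
$T_1$ is a function type.  Put
\[
\rho_\mu(L)=
\begin{cases}
\lambda y.\ \kif\ (y=n_1)\ \rho_\mu(b_1)\
  \bigl(\cdots(\kif\ (y=n_m)\ \rho_\mu(b_m)\ d_{T_2})\bigr)
  & \text{if }T_1=\nat,\\
\lambda y.\ \rho_\mu(b_1) & \text{otherwise,}
\end{cases}
\]
with foreign labels on the tests.  Fresh bodies contain no labels, so
$\rho_\mu$ is an instantiation.

The \emph{search} explores the runs from the initial state breadth
first, up to the names of fresh locations.  At each state whose
expression is an error it asks the solver for a model $\mu$, and if it
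gets one it reports $\rho_\mu$.

\subsection{Soundness and completeness of counterexamples}

\paragraph{Approximation relation}
For an instantiation $\rho$, a location $L:T_1\to T_2$, and a key $k$,
the \emph{generic call} is the concrete expression
\[
G_\rho(L,k)=
\begin{cases}
\rho(L)\ \rho(k) & \text{if }T_1=\nat,\\
\rho(L)\ y & \text{otherwise.}
\end{cases}
\]
Its labels are foreign.  Its free variables lie in $\Gamma_L^+$, so
they all have function type.  Every unknown call
$c=\clo{L}{\vec v}\,w$ with $\rho(\key(w))=\rho(k)$ gives an instance
of it:
\begin{equation}\label{eq:generic}
\rho(c)=G_\rho(L,k)\,\theta,
\qquad\text{where }\theta=[\rho(\vec v)/\Gamma_L,\ \rho(w)/y].
\end{equation}

\begin{definition}\label{def:approx}
We write $\rho\inst\Sigma$, and say that $\rho$ \emph{instantiates}
$\Sigma$, if $\rho$ satisfies the constraints of $\Sigma$ and the
following holds for every entry $(L,k,b)$ of $\Sigma$.
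\begin{itemize}
\item[(a)] If $b=u$, then $G_\rho(L,k)\to^*\rho(u)$.
\item[(b)] If $b=u'\,(x\,u)$, then for some concrete context $\E$ and a
  new variable $z$,
  \[
  G_\rho(L,k)\to^*\E[x\ \rho(u)]
  \qquad\text{and}\qquad
  \rho(u')\,z\to^{\le1}\E[z].
  \]
\end{itemize}
\end{definition}

Here $\to^{\le1}$ means zero steps or one.  It covers the two cases we
need: $\E=\rho(u')\,[\,]$ for the counterexamples we construct, and
$\rho(u')=\lambda z.\E[z]$ for those we are given.

The two theorems are the counterparts, for Figure~\ref{fig:sem} and
Definition~\ref{def:approx}, of Theorems~1 and~2 of~\cite{NVH15}.

\begin{theorem}[Soundness]\label{thm:sound}
If $\st e{\Sigma_1}\sstep^*\st{\err^\ell_O}{\Sigma_2}$ and
$\rho\inst\Sigma_2$, then $\rho(e)\to^*\err^\ell_O$.
\end{theorem}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\st e{\Sigma_1}$ be a state and let $\rho\inst\Sigma_1$.  If
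$\rho(e)\to^*\err^\ell_O$ and $\ell$ is known, then
$\st e{\Sigma_1}\sstep^*\st{\err^\ell_O}{\Sigma_2}$ for some $\Sigma_2$
that has an instantiation.  This instantiation can be chosen to agree
with $\rho$ on the locations allocated in $\Sigma_1$.
\end{theorem}

\begin{corollary}[Relatively complete counterexamples]\label{cor:search}
Let $e$ be a program.  If the search reports $\rho_\mu$ at
$\err^\ell_O$, then $\rho_\mu(e)\to^*\err^\ell_O$.  Conversely, suppose
that the solver is complete, $\ell$ is known, and
$\rho(e)\to^*\err^\ell_O$ for some instantiation $\rho$.  Then the
search eventually reports a counterexample at $\err^\ell_O$.
\end{corollary}

\subsection{Proofs}

Call $\rho$ \emph{rich} if, for each type and scope, every value
permitted by the definition of an instantiation equals $\rho(L)$ for
infinitely many $L$ of that type and scope.  There are only countably
many values, so any instantiation can be made rich without changing it
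on a given finite set of locations.  A rich $\rho$ never has to be
extended: a fresh location with the desired value is always available.

\begin{lemma}[Ordinary steps]\label{lem:ordinary}
Let $\st r\Sigma$ be a state in which $r$ is an ordinary redex.  If
$\st r\Sigma\sstep\st{r'}{\Sigma'}$ and $\rho\inst\Sigma'$, then
$\rho(r)\to\rho(r')$.  If $\rho$ is rich and $\rho\inst\Sigma$, then a
step with $\rho\inst\Sigma'$ exists.
\end{lemma}

\begin{proof}
Rules \emph{App} and \emph{Error} leave the heap unchanged, and $\rho$
maps them to the concrete rules.  In the other four rules, the added
constraint says exactly that $\rho(r)$ steps to $\rho(r')$.  For the
second claim, choose the rule that matches the concrete step.  In
\emph{Prim}, choose a fresh $L$ such that $\rho(L)$ is the concrete
result.
\end{proof}

\begin{lemma}[Unknown calls]\label{lem:call}
Let $c$ be an unknown call, let $\st c\Sigma\sstep\st{e'}{\Sigma'}$,
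and let $\rho\inst\Sigma'$.  Then one of the following holds.
\begin{itemize}
\item[(a)] $e'$ is a value and $\rho(c)\to^*\rho(e')$.
\item[(b)] $e'=u'\,(v\,u)$ for closed values $u',v,u$, and there is a
  closed concrete context $\E$ such that
  \[
  \rho(c)\to^+\E[\rho(v\,u)]
  \qquad\text{and}\qquad
  \rho(u')\,V\to^{\le1}\E[V]\ \text{ for every closed value }V.
  \]
\end{itemize}
\end{lemma}

\begin{proof}
Write $c=\clo{L}{\vec v}\,w$.  After either \emph{Hit} or \emph{Miss},
we have $e'=b\sigma$ for an entry $(L,k,b)\in\Sigma'$ with
$\rho(\key(w))=\rho(k)$.  The substitution $\theta$
of~\eqref{eq:generic} takes $G_\rho(L,k)$ to $\rho(c)$ and $\rho(b)$ to
$\rho(e')$.  Apply $\theta$ and $[V/z]$ to the reductions in
Definition~\ref{def:approx}, using (C1).  In case (b) the first
reduction has at least one step, because the generic call applies an
abstraction to a value, while $\E[x\ \rho(u)]$ is irreducible.
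\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Heaps only grow, so $\rho$ instantiates every heap on the run.  We work
backwards along the run.  Consider a step from $\E_0[r]$ to $\E_0[r']$,
where $r$ is the redex, and assume $\rho(\E_0[r'])\to^*\err^\ell_O$.
To conclude the same for $\rho(\E_0[r])$, it suffices by (C1) that
$\rho(r)$ and $\rho(r')$ have a common reduct.

This is immediate from Lemmas~\ref{lem:ordinary} and~\ref{lem:call},
except in case (b) of the latter, where $r'=u'\,(v\,u)$.  There the
assumption and (C3) give $\rho(v\,u)\to^*B$ for an answer $B$.  If $B$
is a value, both $\rho(r)$ and $\rho(r')$ reduce to $\E[B]$.  If $B$ is
an error, both reduce to $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Make $\rho$ rich without changing it on the locations allocated in
$\Sigma_1$.  The hypotheses are unaffected.  Call an answer \emph{good}
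if it is a value or an error with a known label.  The theorem is a case
of the following claim, which we prove by strong induction on $n$.
\begin{quote}
If $\st e\Sigma$ is a state, $\rho\inst\Sigma$, and $\rho(e)\to^nA$
with $A$ good, then $\st e\Sigma\sstep^*\st a{\Sigma'}$ for an answer
$a$ with $\rho(a)=A$ and a heap $\Sigma'$ with $\rho\inst\Sigma'$.
\end{quote}
If $e$ is an answer, there is nothing to do.  Otherwise $e=\E_0[r]$ for
a redex $r$.

\medskip\noindent\emph{Case 1: $\E_0\neq[\,]$.}
By (C3), $\rho(r)\to^mB$ and $\rho(\E_0)[B]\to^{n-m}A$ with $B$ good.
Neither $\rho(r)$ nor $\rho(\E_0)[B]$ is an answer, so $0<m<n$.  Apply
the induction hypothesis to $r$, obtaining an answer $a'$ with
$\rho(a')=B$, and then to $\E_0[a']$.  Rule \emph{Close} joins the two
runs.

\medskip\noindent\emph{Case 2: $e$ is an ordinary redex.}
Take the step given by Lemma~\ref{lem:ordinary}, and apply the
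induction hypothesis with $n-1$.

\medskip\noindent\emph{Case 3: $e=\clo{L}{\vec v}\,w$.}
We first find a step after which $\rho$ still instantiates the heap.
If $\Sigma$ has an entry $(L,k,b)$ with $\rho(k)=\rho(\key(w))$, then
\emph{Hit} is such a step.

Otherwise $\rho$ satisfies the disequations of \emph{Miss}, and we must
choose the body.  Run the generic call $G=G_\rho(L,\key(w))$.
By~\eqref{eq:generic} and (C1), each of its steps gives a step of
$\rho(e)$, so $G$ stops.  It does not stop at an error, since that
error would have a foreign label and would equal $A$.  By (C2),
\[
G\to^*V\qquad\text{or}\qquad G\to^*\E_1[x\,V].
\]
If $V$ is a variable, let $u=V$.  If not, choose a fresh $L_1$ with
$\rho(L_1)=V$, and let $u$ be $\clo{L_1}{\Gamma_L^+}$, or just $L_1$
when $V$ is a numeral.  In the first case take the body $u$.  In the
second, choose another fresh $L_2$ with $\rho(L_2)=\lambda z.\E_1[z]$,
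and take the body $\clo{L_2}{\Gamma_L^+}\,(x\,u)$.  Richness supplies
these locations, because $V$ and $\E_1$ have only foreign labels and
have their free variables in $\Gamma_L^+$.  The new entry satisfies
Definition~\ref{def:approx} by construction.

We have now stepped to some $\st{e'}{\Sigma'}$ with $\rho\inst\Sigma'$,
so Lemma~\ref{lem:call} applies.  In its case (a), $e'$ is a value and
$\rho(e')=A$ by determinism.  In its case (b), $e'=u'\,(v\,u)$, and
determinism and (C3) split the concrete run as
\[
\rho(e)\ \to^{j}\ \E[\rho(v\,u)]\ \to^{m}\ \E[B]\ \to^{p}\ A,
\qquad j+m+p=n,
\]
where $\rho(v\,u)\to^mB$ and $B$ is good.  Here $j\ge1$ by the lemma,
and $m\ge1$ because an application is not an answer.  Therefore
\[
m<n\qquad\text{and}\qquad 1+p<n .
\]
By the first inequality, the induction hypothesis evaluates $v\,u$ to
an answer $a'$ with $\rho(a')=B$.  This takes $e'$ to $u'\,a'$.  If $B$
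is an error, then $a'=B=A$, and rule \emph{Error} finishes the run.  If
$B$ is a value, then $\rho(u'\,a')\to^{\le1}\E[B]\to^pA$.  By the
second inequality, the induction hypothesis applies to $u'\,a'$ and
finishes the run.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
Let $\mu$ be a model of a heap $\Sigma$ reached by the search.  The
construction in Section~\ref{sec:construct} gives
$G_{\rho_\mu}(L,k)\to^*\rho_\mu(b)$ for every entry $(L,k,b)$.  This is
clause (a) of Definition~\ref{def:approx}, or clause (b) with
$\E=\rho_\mu(u')\,[\,]$.  So $\rho_\mu\inst\Sigma$, and the first claim
follows from Theorem~\ref{thm:sound}.

For the converse, every $\rho$ instantiates the initial heap.
Theorem~\ref{thm:complete} gives a finite run to $\err^\ell_O$ whose
last heap has a model.  The earlier heaps are contained in it, so no
state of the run is discarded.  Up to fresh names, each state has
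finitely many successors.  The search therefore reaches the end of this
run, where the solver returns a model.
\end{proof}

\section{Extensions}
\label{sec:ext}

The proof of Theorem~\ref{thm:sound} uses neither the freshness of
bodies nor the disequations in \emph{Miss}.  It remains valid if
\emph{Miss} may install any body and may omit $D$.  Written in our
notation, the published rules for unknown functions are of this kind.
Rules \emph{AppOpq1}, \emph{AppOpq2}, and \emph{AppCase2} install a
body $L_a$.  Rule \emph{AppOpq3} installs $\lambda y'.(L_1\,y)\,y'$,
and \emph{AppHavoc} installs $L_2\,(y\,L_1)$.  All of these locations
have empty scope.  Rule \emph{AppCase1} and the reuse of an installed
abstraction are instances of \emph{Hit}.  So the same proof gives
soundness of the published shapes, with instantiation understood as in
Definition~\ref{def:approx}.

The untyped, contract, and stateful extensions sketched in~\cite{NVH15}
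lie outside the theorems of that paper, and we make no claim about
them.

\section{Related work}
\label{sec:related}

\paragraph{Higher-order symbolic execution}
Opaque higher-order values come from Tobin-Hochstadt and Van
Horn~\cite{THVH12}.  The refinement of unknown functions into shapes,
the tables for numeric arguments, and the form of both theorems are due
to \Nguyen{} and Van Horn~\cite{NVH15}.  Their approximation relation
matches two heaps through a map on locations, and it has rules for
concrete states that are partway through unknown code.  Our induction
passes over such states, so the relation need not mention them.  A
journal version~\cite{NTHVH17} treats an untyped calculus with
contracts; Proposition~\ref{prop:false} concerns only~\cite{NVH15}.
Voirol, Kneuss, and Kuncak~\cite{VKK15} obtain completeness for
counterexamples in a verifier for pure higher-order Scala, by an
encoding into formulas with uninterpreted functions.

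\paragraph{Concolic testing}
The closest completeness result is that of You, Findler, and
Dimoulas~\cite{YFD21}.  Their canonical functions may call any function
in scope, branch on the result, and return a variable.  Our repair
admits the same behaviors, and the idea of admitting them should be
credited to that work.  They show that a failing input can be replaced
by a canonical one, and that their process of evolving inputs finds a
failing canonical input.  Here no replacement theorem is proved
beforehand; the existence of a counterexample of the special form
$\rho_\mu$ comes out at the end.  Their language is untyped and their
algorithm is different, so our theorem does not subsume theirs.

\paragraph{Game semantics}
Splitting a pure function into its first move and the remainder is the
idea behind definability proofs in game semantics~\cite{HO00,HY99}.
Lin and Tzevelekos~\cite{LT20} prove a symbolic execution for stateful
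libraries sound and complete.  They use a composition lemma, a
definability theorem, and a bisimulation between concrete and symbolic
configurations.  For call-by-value PCF, Koutavas, Lin, and
Tzevelekos~\cite{KLT23} attach to each unknown function the functions
available to it, and enforce purity with a memory of earlier responses.
Our scopes and entries play the same roles.  Their goal, full
abstraction for program equivalence, is different from ours, and their
proof relates the composition of traces to the composition of terms.
For reaching an error we need no traces: the consistency of repeated
calls follows from equation~\eqref{eq:generic} and substitution.

\paragraph{Open evaluation}
The outcomes $V$ and $\E[x\,V]$ of a generic call are Lassen's eager
normal forms~\cite{Lassen05}.  Refining an unknown into new unknowns
that take the bound variables as parameters goes back to Huet's
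unification procedure~\cite{Huet75}.  Rich instantiations are a form of
Henkin's device of reserving names for witnesses in advance.  What we
add is the argument that combines these ideas:
Definition~\ref{def:approx}, which serves for both theorems, and the
step count in Case~3.

\section{Conclusion}
\label{sec:conclusion}

The published rules of Symbolic PCF miss some errors, because an
unknown function loses its argument after one call.  With scopes on
unknowns, counterexample generation for pure call-by-value PCF is
sound, and complete relative to a first-order solver, at all types.
The proof reads each shape off an open run of the failing input and
concludes by induction on the length of the concrete run.

\begin{thebibliography}{99}

\bibitem{DART}
P.~Godefroid, N.~Klarlund, and K.~Sen.
DART: Directed automated random testing.
In \emph{PLDI}, 2005.

\bibitem{HY99}
K.~Honda and N.~Yoshida.
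Game-theoretic analysis of call-by-value computation.
\emph{Theoretical Computer Science}, 221, 1999.

\bibitem{Huet75}
G.~Huet.
A unification algorithm for typed $\lambda$-calculus.
\emph{Theoretical Computer Science}, 1, 1975.

\bibitem{HO00}
J.~M.~E. Hyland and C.-H.~L. Ong.
On full abstraction for PCF: I, II, and III.
\emph{Information and Computation}, 163, 2000.

\bibitem{King76}
J.~C. King.
Symbolic execution and program testing.
\emph{Communications of the ACM}, 19(7), 1976.

\bibitem{KLT23}
V.~Koutavas, Y.-Y. Lin, and N.~Tzevelekos.
Fully abstract normal form bisimulation for call-by-value PCF.
In \emph{LICS}, 2023. arXiv:2310.01069.

\bibitem{Lassen05}
S.~B. Lassen.
Eager normal form bisimulation.
In \emph{LICS}, 2005.

\bibitem{LT20}
Y.-Y. Lin and N.~Tzevelekos.
Symbolic execution game semantics.
In \emph{FSCD}, 2020. arXiv:2002.09115.

\bibitem{NTHVH17}
P.~C. \Nguyen, S.~Tobin-Hochstadt, and D.~Van Horn.
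Higher order symbolic execution for contract verification and refutation.
\emph{Journal of Functional Programming}, 27, 2017. arXiv:1507.04817.

\bibitem{NVH15}
P.~C. \Nguyen{} and D.~Van Horn.
Relatively complete counterexamples for higher-order programs.
In \emph{PLDI}, pages 446--456, 2015. arXiv:1411.3967.

\bibitem{THVH12}
S.~Tobin-Hochstadt and D.~Van Horn.
Higher-order symbolic execution via contracts.
In \emph{OOPSLA}, 2012. arXiv:1103.1362.

\bibitem{VKK15}
N.~Voirol, E.~Kneuss, and V.~Kuncak.
On counter-example complete verification for higher-order functions.
Technical report, EPFL, 2015.

\bibitem{YFD21}
S.-H. You, R.~B. Findler, and C.~Dimoulas.
Sound and complete concolic testing for higher-order functions.
In \emph{ESOP}, 2021.
Earlier version: Dynamic symbolic execution of higher-order functions,
arXiv:2006.11639.

\end{thebibliography}

\end{document}
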